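# Minimax Pricing of Supply Chain Contracts against a Learning Retailer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supplier repeatedly quotes a wholesale price to a newsvendor retailer whose belief about demand keeps changing. Zhao, Zhu and Haskell measure this change by its total Kolmogorov variation $V$ over $T$ periods. With $V$ known, they obtain dynamic regret $\tilde O(M^{1/3}V^{1/3}T^{2/3})$ for demand with $M$ support points and $\tilde O(V^{1/4}T^{3/4})$ for general bounded demand. They leave lower bounds open.

We show that the minimax regret in both cases is $\Theta(\sqrt{VT}+\log\log T)$ for all $0\le V\le T$. The bound does not depend on the support, and it is attained by a deterministic policy. If the retailer forms his belief before seeing the current price, a randomized policy attains $O(\sqrt{(1+V)T})$ without knowing $V$. We also determine, up to a universal constant, the best guarantees that one policy can offer at all budgets at once.

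For a supplier, the message is that the cost of learning is governed by how much the retailer's belief moves. The richness of the demand distribution adds at most a constant factor.

## 1. Introduction

A supplier (she) who sells through a retailer (he) sees his orders, but usually neither his sales data nor his forecasting method. As he revises his forecast, his response to a given wholesale price changes. Zhao et al. (2022) model this by letting the retailer best-respond to a sequence of perceived demand distributions with bounded total variation. They show that the supplier can achieve sublinear regret against a clairvoyant who predicts every order.

Two features make the best possible regret hard to identify.

1. **Many discontinuities.** Each support point of the perceived distribution can create a jump in the supplier's profit, and the best price may move to any of them. Existing bounds pay for watching every jump, and they handle continuous demand by discretizing it.
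2. **Unseen improvements.** A price that the supplier is not using can become profitable and then unprofitable again. If the variation budget is unknown, she must decide how often to look without seeing what she misses.

We therefore ask: *What is the smallest achievable regret, and does it depend on the support of demand or on knowledge of the variation budget?*

### 1.1. Our Contributions

The table compares our results with those of Zhao et al. (2022), whose bounds and theorem numbers we quote from the arXiv version. The last four rows assume $1\le V\le T$.

| Setting | Zhao et al. (2022) | This paper |
|---|---|---|
| Stationary retailer | $O(\sqrt T)$ | $\Theta(\log\log T)$ |
| $M\ge2$ support points, $V$ known | $\tilde O(M^{1/3}V^{1/3}T^{2/3})$ | $\Theta(\sqrt{VT})$ |
| $M\ge2$ support points, $V$ unknown | $\tilde O((M^{1/3}V^{1/3}+M^{-1/3}V^{2/3})T^{2/3})$ | $\Theta(\sqrt{VT})$ |
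| Bounded demand, $V$ known | $\tilde O(V^{1/4}T^{3/4})$ | $\Theta(\sqrt{VT})$ |
| Bounded demand, $V$ unknown | $\tilde O(V^{1/3}T^{3/4}+V^{3/4}T^{1/3})$ | $\Theta(\sqrt{VT})$ |

1. Against a stationary retailer we obtain $O(\log\log T)$ regret for every bounded demand distribution (Theorem 1).
2. With $V$ known we obtain $O(\sqrt{VT}+\log\log T)$ regret on every sample path (Theorem 2). The supplier needs only an upper bound on demand. The key fact is that a price which falls short of a profit target by $\Delta$ rules out a price interval of length $\Delta$. A scan of all prices therefore has constant total cost.
3. With $V$ unknown we obtain $O(\sqrt{(1+V)T})$, with no logarithmic factor, even if the retailer's belief reacts to all past prices (Theorem 3).
4. We give matching lower bounds (Theorem 4). They also show that the timing condition in Theorem 3 cannot be dropped.
5. We obtain $O(\sqrt T)$ regret against sample average approximation (SAA) and distributionally robust retailers, and $O(T^{1/3})$ against SAA with i.i.d. demand (Theorems 5 and 6).

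### 1.2. Related Works

**Learning in Supply Chains:** The model is due to Zhao et al. (2022), and we improve their Theorems 1–3. Cesa-Bianchi et al. (2022) study a related game in which demand has a density bounded away from zero. They obtain $O(\log T)$ regret against a best-responding retailer and $\tilde O(T^{2/3})$ against an empirical one, relative to the Stackelberg equilibrium.

**Pricing against a Moving Value:** A belief supported on zero and one positive point is equivalent to a single buyer with a moving value. For that case, Paes Leme et al. (2021) obtain square-root rates up to logarithms when the per-period drift bounds are fixed or nonincreasing. Feng and Rezaeimoghadam (2026) obtain $O((\sqrt{VT}+1)\log T)$ for a known budget, and an $\Omega(\sqrt{VT}+\log\log T)$ lower bound for deterministic policies. Theorem 2 closes this gap and holds for arbitrary monotone order curves. Theorem 4(i) is essentially the lower bound of these two papers, and we include a proof for completeness.

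**Search with Exact Feedback:** Kleinberg and Leighton (2003) establish the $\Theta(\log\log T)$ rate for one fixed value. Cesa-Bianchi et al. (2019) combine their cautious search with optimistic interval selection, which gives regret of order $K\log\log T$ for an exactly observed demand curve with $K$ steps. Our stationary policy uses both ideas and removes the factor $K$. For Lipschitz objectives in one dimension, Ozaki and Liu (2026) show that constant regret is possible. Our scan is a one-sided version of the nonuniform mesh method of Evtushenko (1971).

**Non-stationary Online Learning:** Random checks for change appear in Karnin and Anava (2016), Paes Leme et al. (2021) and Zhao et al. (2022). The last two papers, and Feng and Rezaeimoghadam (2026), also price slightly below the incumbent for safety. We use both devices. We add a way to combine targeted checks with uniformly random prices so that unseen regret can be estimated without a logarithmic loss. Theorem 4(ii) uses the hidden-interval argument of Garivier and Moulines (2011).

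### 1.3. Organization

Section 2 sets up the model. Sections 3 and 4 treat stationary and learning retailers. Section 5 applies the results to specific inventory policies, and Section 6 concludes. All proofs are in the Electronic Companion.

## 2. Problem Formulation

The supplier's unit cost is $c$ and the retail price is $s>c\ge0$. In each period $t\in[T]=\{1,\dots,T\}$, the supplier posts $w_t\in[0,s]$, observes the order $q_t$, and earns $(w_t-c)q_t$. Demand lies in a closed set $\Xi\subseteq[0,\bar\xi]$. Our policies use $c$, $s$, $\bar\xi$ and $T$, but not $\Xi$.

We write $z_+=\max\{z,0\}$, $|S|$ for Lebesgue measure, and $\lambda=\log_2\log_2(T+3)\in[1,\sqrt T]$. In Theorems 1–4, all hidden constants are universal.

### 2.1. Retailer Model

In period $t$ the retailer holds a perceived distribution $\hat F_t$ on $\Xi$ and orders $q_t=q(w_t;\hat F_t)$, where
$$q(w;F)=\min\{q\in\Xi:F(q)\ge1-w/s\}.$$
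The belief may depend on past prices, orders and demands, on private randomness, and on $w_t$. Let $d_K(F,G)=\sup_z|F(z)-G(z)|$. The class $\mathcal M(V,T)$ consists of the retailers for whom $\sum_{t<T}d_K(\hat F_t,\hat F_{t+1})\le V$ under every price sequence.

When $V$ is unknown we use the following condition.

**Assumption 1.** *The belief $\hat F_t$ is determined before the supplier makes her random draw for period $t$.*

Let $\mathcal M_0(V,T)\subseteq\mathcal M(V,T)$ be the subclass that satisfies it. The randomized analysis of Zhao et al. (2022) uses this condition implicitly when it computes the probability of detecting a change.

### 2.2. Supplier's Regret

We normalize by setting
$$U=(s-c)\bar\xi,\qquad \kappa=\frac{s}{s-c},\qquad \nu=\kappa V,\qquad x=\frac{w-c}{s-c}.$$
From now on a price means a value of $x$. Our policies post only $x\in[0,1]$. Define
$$f_t(x)=\frac{x\,q(c+(s-c)x;\hat F_t)}{\bar\xi},\qquad g_t(x)=x-f_t(x),\qquad f_t^*=\sup_{x\in[0,1]}f_t(x).$$
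The supplier earns $Uf_t(x_t)$ and the clairvoyant earns $Uf_t^*$. With $R_T=\sum_{t\le T}(f_t^*-f_t(x_t))$, the dynamic regret is
$$\mathrm{Reg}(\pi,V,T)=\sup_{\mathcal M(V,T)}U\,\mathbb E[R_T].$$
We write $\mathrm{Reg}_0$ for the supremum over $\mathcal M_0(V,T)$.

Let $d(t,u)=\kappa\,d_K(\hat F_t,\hat F_u)$. For an interval of periods $W$, put
$$\omega(W)=\max_{t,u\in W}d(t,u),\qquad \mathrm{var}(W)=\sum_{t,\,t+1\in W}d(t,t+1),\qquad G_W^-=\min_{t\in W}g_t,\qquad G_W^+=\max_{t\in W}g_t .$$
Then $\omega(W)\le\mathrm{var}(W)\le\nu$.

Our policies work at a *resolution* $L\in[2,2T]$, always a power of two, and we write $\epsilon=1/L$. For $B\in[1,T]$, let $L(B)$ be the smallest power of two that is at least $\max\{2,T/B\}$. Thus $T/B\le L(B)\le2T/B$.

The next lemma collects the structure that we use.

**Lemma 1.** *The following hold for prices in $[0,1]$.*

*(i) $0\le g_t(x)\le x$, and $g_t(x')\ge g_u(x)$ whenever $x'\ge x+d(t,u)$. In particular, $g_t$ is nondecreasing.*

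*(ii) $|f_t^*-f_u^*|\le d(t,u)$.*

*(iii) $f_t^*\le\theta+|\{x:f_t(x)>\theta\}|$ for every $\theta\ge0$.*

*(iv) If $a_1<\dots<a_n$ are at least $\epsilon$ apart and $\sigma\ge0$, then*
$$\sum_{k:\,a_k+\sigma\le1}\big[G_W^+(a_k+\sigma)-G_W^-(a_k)\big]\le\lceil L(\omega(W)+\sigma)\rceil .$$

## 3. Stationary Retailer

We first build a search routine for a fixed belief. It will also initialize the later policies, so we analyze it under drift. Its output has the following form.

**Definition 1.** A *certificate* for an interval $W$ consists of an anchor price $b$, a level $r$, and pairs $(a_k,\gamma_k)_{k=1}^n$. Here $0=a_1<\dots<a_n<a_{n+1}:=1$, and $a_1,\dots,a_n$ are at least $\epsilon$ apart, so $n\le L$. We require:

- (C1) $0\le r\le f_u(b)$ for some $u\in W$.
- (C2) $G_W^-(a_k)\le\gamma_k\le G_W^+(a_k)$ for all $k\in[n]$.
- (C3) $a_k-\gamma_k\le r$ and $a_{k+1}-\gamma_k\le r+\epsilon$ for all $k\in[n]$.

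The *weight* of the certificate is $Q=\sum_{k=1}^n(r-a_k+\gamma_k)$.

Without drift, the weight is the loss relative to $r$ from posting each $a_k$ once. A certificate shows that profit $r$ is attainable and that little more is.

**Lemma 2.** *Given a certificate for $W$ and an interval $W'\supseteq W$, we have $f_t^*\le r+\epsilon+\omega(W')$ for all $t\in W'$.*

The search keeps a set of marked prices with nondecreasing labels $\tilde g$. To *mark* $x$, post it and clip the observed $g_t(x)$ to lie between the labels of the nearest marked prices on either side. The clipped value is $\tilde g(x)$.

Let $\tilde f(x)=x-\tilde g(x)$, and let $r$ be the current maximum of $\tilde f$. A *cell* $[a,a']$ is an interval between consecutive marked prices. It has width $h=a'-a$, rise $J=\tilde g(a')-\tilde g(a)$, and index $a'-\tilde g(a)$.

> **Algorithm 1: SEARCH$(L)$**
>
> 1. Without posting them, label the endpoints by $\tilde g(0)=0$ and $\tilde g(1)=1$ and regard them as marked.
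> 2. While some index exceeds $r+\epsilon$, select a cell $[a,a']$ of largest index and split it.
>    - *Gentle split* ($J\le256h$): mark the midpoint.
>    - *Steep split* ($J>256h$): let $m$ be the largest power of two with $m\le\min\{J/h,hL\}$. Mark $a+h/m,\dots,a+(m-1)h/m$ in order. Stop early at the first point $x$ with $\tilde g(x)>\tilde g(a)+h$.
> 3. Return $r$, a marked price $b<1$ with $\tilde f(b)=r$, and all marked prices below 1 with their labels.

Overshooting a large jump is expensive, so a steep cell is crossed in small steps. The step size depends on the cell's own rise, and all rises sum to one. This is why the number of jumps does not matter.

**Lemma 3.** *SEARCH$(L)$ occupies an interval $W$ of fewer than $L$ periods and returns a certificate for $W$ of weight at most $540\lambda$. Its contribution to $R_T$ is at most $542\lambda+2L\,\omega(W)$. This regret bound also holds if the horizon interrupts the search.*

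Let $\pi_{\rm SEARCH}$ run SEARCH$(L(1))$ and then post $b$ in all remaining periods.

**Theorem 1.** *For all $T\ge1$, $\mathrm{Reg}(\pi_{\rm SEARCH},0,T)\le543\,U\lambda$.*

## 4. Learning Retailer

### 4.1. Known Variation Budget

After the search, our policy works in *cycles*. A cycle has $L$ rounds of three periods each. It receives a certificate $(b,r,(a_k,\gamma_k)_k)$ and produces a new one. We call $(r-f_t(x_t))_+$ the *shortfall* in period $t$. Unlike regret, shortfall is observable.

#### 4.1.1. Exploitation and sweep steps

At the start of a cycle, set a counter $j=0$ and a pointer $p=0$.

An *exploitation step* posts $(b-j\epsilon)_+$. If the profit is below $r-j\epsilon$, it increases $j$ by one.

A *sweep step* always follows an exploitation step. Let $y$ be the profit of that step. The sweep step posts $p$, records $(p,g_t(p))$, and updates
$$p\leftarrow p+\epsilon+(y-f_t(p))_+ .$$
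Any loss relative to $y$ thus advances the pointer by the same amount.

#### 4.1.2. Algorithm and regret bound

> **Algorithm 2: $\pi_{\rm SWEEP}(L)$**
>
> Run SEARCH$(L)$, and then run cycles until the horizon. Each round of a cycle consists of:
>
> 1. an exploitation step;
> 2. a sweep step if $p<1$, and an exploitation step otherwise;
> 3. an exploitation step.
>
> At the end of a cycle, the new level is the largest profit observed in it, and the new anchor is a price that earned it. The new pairs are those recorded by the sweep.

Call the search stage 0 and the $i$th cycle stage $i$. Let $W_0$ be stage 0. For $i\ge1$, let $W_i$ be the union of stages $i-1$ and $i$.

**Lemma 4.** *In cycle $i$, complete or not, the exploitation and sweep steps have total shortfall at most $10+8L\,\omega(W_i)$. A complete cycle produces a certificate for that cycle of weight at most $7+5L\,\omega(W_i)$. Both claims remain true if arbitrary prices in $[0,1]$ replace some of the third-period steps.*

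**Theorem 2.** *(i) For every resolution $L$, on every sample path, $\pi_{\rm SWEEP}(L)$ satisfies*
$$R_T\le555\lambda+\frac{5T}{L}+2L\,\omega(W_0)+11L\sum_{i\ge1}\omega(W_i)\le555\lambda+\frac{5T}{L}+24L\,\mathrm{var}([T]).$$

*(ii) If $V$ is known, take $L=L(B)$ with $B=\min\{T,\lambda+\sqrt{\nu T}\}$. Then*
$$\mathrm{Reg}(\pi_{\rm SWEEP},V,T)=O(UB)=O\Big(\bar\xi\sqrt{s(s-c)VT}+(s-c)\bar\xi\,\lambda\Big).$$

Theorem 2 covers discrete and continuous demand alike, and it does not need Assumption 1.

### 4.2. Unknown Variation Budget

To tune $L$ online, the supplier must estimate the unseen part of her regret, $f_t^*-r$. By Lemma 1(iii), this is controlled by the measure of the prices that beat the level. Uniformly random prices estimate that measure.

However, the measure can greatly overstate the regret, because a tiny drift may lift many prices slightly above the level. We therefore also re-test the certificate and raise a slack $\sigma$ whenever a test proves that drift has occurred. The slack is reset to zero at the start of each cycle.

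- A *check of index $k$* posts $a_k+\sigma$. It is *positive* if $g_t(a_k+\sigma)<\gamma_k$, and then $\sigma$ increases by $\epsilon$. Otherwise it is negative. If $a_k+\sigma>1$, the check is declared negative and the period is used for an exploitation step.
- An *audit* posts a uniform price $x\in[0,1]$. It raises an *alarm* if $f_t(x)>r+\epsilon+\sigma$.

> **Algorithm 3: $\pi_{\rm AUDIT}(B)$, for $B\in[\lambda,T]$**
>
> For epochs $e=0,1,\dots$, set $L=L_e=2^{-e}L(B)$, $B_e=2T/L_e$ and $Z_e=0$. Run Algorithm 2 afresh, with the third period of each round changed as follows.
>
> - If the previous round of this cycle had a positive check, check the same index again. Such a period is *forced*.
> - Otherwise the period is *free*. Choose one action: check index $k$, with probability $\epsilon/2$ for each $k\in[n]$; audit, with probability $\epsilon/2$; or take an exploitation step, with the remaining probability.
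>
> After each period of a cycle, update
> $$Z_e\leftarrow Z_e+(r-f_t(x_t))_++\mathbf 1\{\text{positive check}\}+L_e\mathbf 1\{\text{alarm}\}.$$
> If $Z_e>2500B_e$ and $L_e>2$, end the epoch immediately.

**Theorem 3.** *(i) For every $B\in[\lambda,T]$ and every $V\ge0$,*
$$\mathrm{Reg}_0(\pi_{\rm AUDIT}(B),V,T)=O\Big(U\Big[B+\sqrt{\nu T}+\min\{1,\nu\}\frac TB\Big]\Big).$$

*(ii) In particular, the choice $B=\sqrt T$ gives regret $O(U\sqrt{(1+\nu)T})$ for all $V$ simultaneously.*

*Both bounds hold under Assumption 1 even if only the expected total variation is at most $V$.*

### 4.3. Proof Outline of Theorem 3

Let $P_e$ be the probability that epoch $e$ begins. Let $R^{(e)}$ be its contribution to $R_T$, and let $v_e$ be the expectation of $\mathrm{var}$ over its periods. Quantities of an epoch that never begins are zero.

**Part I: the meter bounds the regret.** Shortfalls are recorded directly. Positive checks pay for the slack, and alarms estimate what remains.

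**Lemma 5.** *If $L_e>2$, then $\mathbb E R^{(e)}\le6\,\mathbb EZ_e+545P_eB_e+2L_e\min\{1,v_e\}+2v_e$.*

**Part II: the variation bounds the meter.** If many prices beat the level, then many checks would be positive, so one of them is found quickly. Repeating that check either raises the slack or shows that the retailer has moved back. Both outcomes consume variation.

**Lemma 6.** *If $L_e>2$, then $\mathbb EZ_e\le306P_eB_e+33L_ev_e$.*

**Combining the two parts.** By Lemma 6 and Markov's inequality, an epoch is unlikely to end once $B_e$ exceeds $\sqrt{\nu T}$. The probabilities $P_e$ then decay faster than the budgets $B_e$ grow. Summing Lemma 5 over epochs gives the theorem.

### 4.4. Lower Bounds

**Theorem 4.** *Suppose $\{0,\bar\xi\}\subseteq\Xi$. Let $\pi$ be any policy, possibly randomized and possibly knowing $\Xi$.*

*(i) $\mathrm{Reg}_0(\pi,V,T)=\Omega(U\min\{T,\lambda+\sqrt{\nu T}\})$.*

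*Suppose in addition that $\mathrm{Reg}_0(\pi,0,T)\le UB$ for some $B\ge1$.*

*(ii) $\mathrm{Reg}_0(\pi,V,T)\ge U\min\{1,\nu\}\,T/(64B)$ for every $V$.*

*(iii) $\mathrm{Reg}(\pi,V,T)\ge UT/4$ whenever $\nu\ge4B+1$.*

Part (i) matches Theorem 2(ii) in $T$, $V$, $s$, $c$ and $\bar\xi$.

Parts (i) and (ii) show that Theorem 3 gives the whole trade-off across budgets. Given any policy $\pi$, let $B$ be $\mathrm{Reg}_0(\pi,0,T)/U$, clipped to $[\lambda,T]$. Then $\mathrm{Reg}_0(\pi_{\rm AUDIT}(B),V,T)$ is at most a universal constant times $\mathrm{Reg}_0(\pi,V,T)$ for every $V$.

Part (iii) shows that no policy satisfies Theorem 3(ii) without Assumption 1.

## 5. Examples of Retailer's Strategies

Data-driven beliefs move more slowly as data accumulate. To exploit this, we restart our policies on the blocks of periods $[H,2H)$ for $H=1,2,4,\dots$, using $H$ as the horizon. Constants in this section may depend on $s$, $c$, $\bar\xi$ and the retailer's confidence parameter.

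### 5.1. Sample Average Approximation (SAA)

Here $\hat F_t$ is the empirical distribution of the first $t-1$ demands, and $\hat F_1$ is any fixed distribution. Zhao et al. (2022) obtain $\tilde O(M^{1/3}T^{2/3})$ for discrete demand and $\tilde O(T^{3/4})$ in general.

**Theorem 5.** *Suppose the retailer uses SAA.*

*(i) For every demand sequence, the restarted $\pi_{\rm AUDIT}(\sqrt H)$ has expected regret $O(\sqrt T)$.*

*(ii) For i.i.d. demand, the restarted $\pi_{\rm SWEEP}(L(H^{1/3}))$ has expected regret $O(T^{1/3})$, uniformly over demand distributions on $[0,\bar\xi]$.*

### 5.2. Distributionally Robust Optimization (DRO)

Here $\hat F_t$ is a worst-case distribution within $\phi$-divergence $O(1/t)$ of the empirical distribution, and it may depend on $w_t$. Zhao et al. (2022) treat $\phi(z)=z\log z$, $(z-1)^2$ and $(\sqrt z-1)^2$. Their exponents of $T$ range from $2/3$ to $11/12$.

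**Theorem 6.** *For each of these three divergences, the restarted $\pi_{\rm SWEEP}(L(\sqrt H))$ has regret $O(\sqrt T)$ on every sample path.*

## 6. Conclusion

The minimax regret of wholesale pricing against a learning retailer is $\Theta(\sqrt{VT}+\log\log T)$, both for two-point demand and for arbitrary bounded demand. Under Assumption 1, not knowing the budget costs only a constant factor when $V\ge1$.

We have not optimized the numerical constants, and those in Algorithm 3 would need tuning in practice. We also do not claim that the rates in Section 5 are optimal for those particular retailers.

# Electronic Companion

## EC.1. Additional material for Section 2

### EC.1.1. Proof of Lemma 1

(i) The bounds on $g_t$ follow from $0\le q\le\bar\xi$. Let $w$ and $w'$ be the wholesale prices corresponding to $x$ and $x'$. Then $w'\ge w+s\,d_K(\hat F_t,\hat F_u)$. For $q=q(w;\hat F_u)$,
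$$\hat F_t(q)\ge1-w/s-d_K(\hat F_t,\hat F_u)\ge1-w'/s .$$
Hence $q(w';\hat F_t)\le q$, and $g_t(x')\ge x'(1-q/\bar\xi)\ge g_u(x)$.

(ii) Write $d=d(t,u)$. If $x<d$, then $f_t(x)<d$. Otherwise (i) gives $f_t(x)\le f_u(x-d)+d$. So $f_t^*\le f_u^*+d$, and the claim follows by symmetry.

(iii) Suppose $f_t(x)=\theta+\eta$ with $\eta>0$. Then $\eta\le x$. Since $g_t$ is nondecreasing, $f_t>\theta$ on $(x-\eta,x]$. Now take the supremum over $x$.

(iv) Let $j=\lceil L(\omega(W)+\sigma)\rceil$. Put $\beta_k=G_W^-(a_k)$ for $k\le n$ and $\beta_k=1$ for $k>n$. This sequence is nondecreasing and lies in $[0,1]$. By (i), $G_W^+(a_k+\sigma)\le\beta_{k+j}$ whenever $a_k+\sigma\le1$. The sum is therefore at most $\sum_{k=1}^n(\beta_{k+j}-\beta_k)\le j$. ∎

## EC.2. Additional material for Section 3

### EC.2.1. Proof of Lemma 2

Write $\omega=\omega(W')$. By (C2) and Lemma 1(i),
$$g_t(x)\ge\gamma_k\qquad\text{whenever } t\in W'\text{ and }x\ge a_k+\omega. \tag{1}$$
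If $x<\omega$, then $f_t(x)<\omega$. Otherwise choose $k$ with $a_k\le x-\omega\le a_{k+1}$. By (1) and (C3), $f_t(x)\le a_{k+1}+\omega-\gamma_k\le r+\epsilon+\omega$. ∎

### EC.2.2. Proof of Lemma 3

If the horizon interrupts the search, continue it with the belief frozen at $\hat F_T$. This leaves $\omega(W)$ unchanged and can only add regret. So we may assume that the search runs to completion.

**The output is a certificate.** Call a cell *retired* if it has width $\epsilon$, or if it is the remainder $[x,a']$ left by an early stop. A cell of the first kind has index at most $r+\epsilon$. A remainder has index $a'-\tilde g(x)<\tilde f(a)\le r$. Since $r$ never decreases, retired cells are never selected.

By induction, every selected cell has width $2^\ell\epsilon$ for some $\ell\ge1$, and all marked prices are multiples of $\epsilon$. Every split marks a new price, so the search posts at most $L-1$ prices.

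We claim that $\tilde g\ge G_W^-$ at every marked price, and $\tilde g\le G_W^+$ at every marked price below 1. This holds at the endpoints. If $x$ is marked in period $t$ between neighbors $x_-$ and $x_+$, then
$$\min\{g_t(x),\tilde g(x_+)\}\le\tilde g(x)\le\max\{g_t(x),\tilde g(x_-)\}.$$
Both envelopes are nondecreasing, so the claim follows by induction. It gives (C1) and (C2). The definition of $r$ and the stopping rule give (C3).

**Gaps.** Let $r^*$ be the final level and put $\Delta(x)=r^*-\tilde f(x)\ge0$. The weight is the sum of $\Delta$ over marked prices below 1, and $\Delta(0)\le1$.

At any time, a cell containing the final anchor has index at least $r^*$, because the labels are nondecreasing. Hence every selected cell has index at least $r^*$. A price $x$ marked inside a selected cell $[a,a']$ therefore satisfies
$$\Delta(x)\le h+\tilde g(x)-\tilde g(a). \tag{2}$$

**Gentle splits.** Attach to the midpoint $x$ the interval $[x,x+\Delta(x)/514)$. By (2), $\Delta(x)\le257h$, so this interval lies in the right half of the cell.

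These intervals are disjoint. Suppose that the intervals of $x$ and of a later midpoint $z$ meet. Let $[z_-,z_+]$ be the cell split at $z$. Cells are nested or have disjoint interiors, so $z_-\ge x$. Also $z<x+\Delta(x)/514$, and thus $z_+=2z-z_-<x+\Delta(x)$. The index of this cell is then
$$z_+-\tilde g(z_-)<x+\Delta(x)-\tilde g(x)=r^*,$$
a contradiction. So gentle splits contribute at most 514 to the weight.

**Steep splits.** By (2), each price marked in a steep split has $\Delta\le2h$, except that an early stopping point has $\Delta\le h+J$. The split thus contributes at most $2mh+J\le3J$.

It remains to sum $J$ over steep splits. The *slope* of a cell is $\rho=J/h\le L$. Let
$$\psi(\rho)=\begin{cases}0,&\rho\le256,\\ \log_2\big(\tfrac18\log_2\rho\big),&\rho>256.\end{cases}$$
Give a retired cell the score $\psi(L)+1$ and any other cell the score $\psi(\rho)$. Let $\Phi$ be the sum over cells of rise times score. The rises sum to one, so $0\le\Phi\le\psi(L)+1\le\lambda+1$.

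A gentle split cannot decrease $\Phi$, since its cell has score zero. We show that a steep split increases $\Phi$ by at least $J/4$. If $m=hL$, all children are retired and the increase is at least $J$.

Otherwise $m>\rho/2$. Call a child *good* if it is retired or has slope at least $\rho^{3/2}$. A good child has score at least $\psi(\rho)+\log_2(3/2)$. Among the children other than the remainder, those before the last have total rise at most $h$, by the stopping rule. If the last is not good, its rise is at most $\rho^{3/2}h/m\le2h\sqrt\rho$. So the children that are not good have total rise
$$J'\le h+2h\sqrt\rho\le3J/\sqrt\rho\le3J/16 .$$
For $\rho\ge256$ we have $\psi(\rho)\le\frac18\log_2\rho\le\sqrt\rho/16$. The increase in $\Phi$ is therefore at least
$$(J-J')\log_2\tfrac32-J'\psi(\rho)\ge J\Big(\tfrac{13}{16}\log_2\tfrac32-\tfrac3{16}\Big)\ge\frac J4 .$$

The rises of all steeply split cells thus sum to at most $4(\lambda+1)$. Hence $Q\le1+514+12(\lambda+1)\le540\lambda$.

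**Regret.** In each period of the search,
$$f_t^*-f_t(x_t)=(f_t^*-r^*)+\Delta(x_t)+\big(g_t(x_t)-\tilde g(x_t)\big).$$
The first terms sum to at most $1+L\omega(W)$, by Lemma 2. The second terms sum to at most $Q$. The posted prices are distinct multiples of $\epsilon$, so Lemma 1(iv) with $\sigma=0$ bounds the sum of the third terms by $1+L\omega(W)$. ∎

### EC.2.3. Proof of Theorem 1

Here $\omega=0$, so the search costs at most $542\lambda$. By (C1) and Lemma 2, each later period costs at most $\epsilon\le1/T$. ∎

## EC.3. Additional material for Section 4

### EC.3.1. Proof of Lemma 4

Write $\omega=\omega(W_i)$ and $N=\lceil L\omega\rceil$.

**Exploitation steps.** Suppose $j\epsilon\ge\omega$. If $b\ge j\epsilon$, then (C1) and Lemma 1(i) give $f_t(b-j\epsilon)\ge r-j\epsilon$. If $b<j\epsilon$, the profit is $0\ge r-j\epsilon$, since $r\le b$. In both cases $j$ does not increase. Hence $j\le N$ throughout the cycle.

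At most $N$ steps increase $j$, and each has shortfall at most one. There are at most $3L$ other exploitation steps, each with shortfall at most $N\epsilon$. The total is at most $4N$.

**Sweep steps.** A sweep step has shortfall at most $(r-y)_++(y-f_t(p))_+$. The first terms are shortfalls of distinct exploitation steps, so they sum to at most $4N$. The second terms are added to the pointer. All but the last of them sum to less than one, and the last is at most one.

The sweep shortfall is thus at most $4N+2$. The total shortfall is at most $8N+2\le10+8L\omega$.

**The new certificate.** Each sweep step advances $p$ by at least $\epsilon$, so $p\ge1$ after $L$ rounds. Let $r'$ be the new level. Conditions (C1) and (C2) hold by construction. A recorded pair has $p-g_t(p)=f_t(p)\le r'$. The next pointer $p'$ satisfies
$$p'-g_t(p)=\epsilon+\max\{y,f_t(p)\}\le r'+\epsilon .$$
This proves (C3), including for the last pair, where $p'\ge1$.

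By Lemma 2, $r'\le r+\epsilon+\omega$. The new weight is the sum of $r'-f_t(p)$ over at most $L$ sweep steps. It is at most $L(\epsilon+\omega)+4N+2\le7+5L\omega$.

Nothing above required the third periods to be exploitation steps. ∎

### EC.3.2. Proof of Theorem 2

By Lemmas 2 and 4, cycle $i$ has regret at most
$$3L(\epsilon+\omega(W_i))+10+8L\,\omega(W_i)=13+11L\,\omega(W_i).$$
At most $T/(3L)+1$ cycles begin. Adding Lemma 3 gives the first inequality in (i).

Each pair of consecutive periods lies in at most two of $W_1,W_2,\dots$. Hence $\sum_{i\ge1}\mathrm{var}(W_i)\le2\,\mathrm{var}([T])$, which gives the second inequality.

For (ii), if $B=T$, use $R_T\le T$. Otherwise $\lambda\le B$, $T/L\le B$, and $L\nu\le2\nu T/B\le2B$. ∎

### EC.3.3. Proof of Lemma 5

Note that $B_e\ge B\ge\lambda\ge1$. Let $\mathcal F_t$ contain the full history before the supplier's draw in period $t$. By Assumption 1, it includes $\hat F_t$. It also determines the epoch, the certificate, the slack $\sigma_t$ at the start of the period, and whether the period is free.

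For the third period $t$ of a round, let
$$S_t=\{x\in[0,1]:f_t(x)>r+\epsilon+\sigma_t\}.$$
In a free period,
$$\mathbb P(\text{alarm}\mid\mathcal F_t)=\frac{\epsilon}{2}|S_t|. \tag{3}$$

By Lemma 1(ii) and (iii), a complete round ending in period $t$ has regret at most
$$(\text{its shortfall})+3\big(\epsilon+\sigma_t+|S_t|\big)+2\,\mathrm{var}(\{t-2,t-1,t\}).$$
We sum these terms over the epoch.

- The terms $3\epsilon$ sum to at most $T/L_e=B_e/2$.
- Within a cycle, $\sigma_t$ is at most $\epsilon$ times the number of positive checks in that cycle. There are at most $L$ rounds, so $\sum\sigma_t$ is at most that number.
- Each forced period follows a positive check and has $|S_t|\le1$.
- By (3), the expected sum of $|S_t|$ over free periods is $2L_e$ times the expected number of alarms.

A final incomplete round costs at most 2. The cycles therefore have expected regret at most $6\,\mathbb EZ_e+3P_eB_e+2v_e$.

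By Lemma 3, the search has regret at most $\min\{L_e,\,542\lambda+2L_e\,\omega(W_0)\}$. Its expectation is at most $542P_eB_e+2L_e\min\{1,v_e\}$. ∎

### EC.3.4. Proof of Lemma 6

Consider cycle $i$ of the epoch, possibly incomplete. Write $\omega=\omega(W_i)$ and $N=\lceil L\omega\rceil$. Let $Q_{i-1}$ be the weight of the certificate that the cycle receives.

We split the cycle's contribution to $Z_e$ into five terms. In terms (c)–(e), we replace the contribution of a free period by a quantity whose conditional expectation given $\mathcal F_t$ is at least as large. By the tower property, this cannot decrease $\mathbb EZ_e$. All subsequent bounds hold on every sample path.

**(a) Exploitation and sweep shortfall.** By Lemma 4, this is at most $10+8L\omega$.

**(b) Positive checks and the shortfall of forced checks.** By (1), a check can be positive only if $\sigma<\omega$. So there are at most $N$ positive checks, and $\sigma\le N\epsilon$ throughout. There are also at most $N$ forced checks. This term is at most $2N$.

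**(c) Shortfall of free checks.** If $a_k+\sigma_t\le1$, then (C2) and (C3) give
$$\big(r-f_t(a_k+\sigma_t)\big)_+\le(r-a_k+\gamma_k)+\big[G^+_{W_i}(a_k+\sigma_t)-G^-_{W_i}(a_k)\big].$$
By Lemma 1(iv), the sum over such $k$ is at most $Q_{i-1}+2N$. Each index is drawn with probability $\epsilon/2$, and there are at most $L$ free periods. The conditional expectations thus sum to at most $Q_{i-1}/2+N$.

**(d) Shortfall of audits.** The conditional expectations sum to at most $L\cdot\epsilon/2=1/2$.

**(e) Alarms.** Define
$$z_k(t)=\sup\big(\{0\}\cup\{x\in[0,1]:g_t(x)<\gamma_k\}\big),\qquad \delta_k(t)=\big(z_k(t)-a_k-\sigma_t\big)_+ .$$
If $g_t(x)<\gamma_k$ and $x\ge d(t,u)$, then $g_u(x-d(t,u))<\gamma_k$ by Lemma 1(i). Together with (1), this gives
$$z_k(t)\le z_k(u)+d(t,u),\qquad \delta_k(t)\le\omega. \tag{4}$$

Let $x\in S_t$. Then $x\ge f_t(x)>\sigma_t$, so we can choose $k$ with $a_k\le x-\sigma_t\le a_{k+1}$. By (C3),
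$$g_t(x)<x-r-\epsilon-\sigma_t\le a_{k+1}-r-\epsilon\le\gamma_k .$$
Thus $x\in[a_k+\sigma_t,z_k(t)]$. It follows that $|S_t|\le\sum_k\delta_k(t)$.

In a free period, let $Y_t=\delta_k(t)$ if index $k$ is drawn, and let $Y_t=0$ if no index is drawn. By (3),
$$\mathbb P(\text{alarm}\mid\mathcal F_t)\le\frac\epsilon2\sum_k\delta_k(t)=\mathbb E[Y_t\mid\mathcal F_t].$$
So we may replace $L\mathbf 1\{\text{alarm}\}$ by $LY_t$.

Each free check starts a *run*, which consists of that check and the forced checks that follow it. Suppose a run with index $k$ starts in period $t$ and ends with a negative check in period $u\ge t$. Since $g_u$ is nondecreasing, $z_k(u)\le a_k+\sigma_u$. This also holds if $a_k+\sigma_u>1$. By (4),
$$Y_t\le(\sigma_u-\sigma_t)+d(t,u).$$
Runs occupy disjoint time intervals, so the finished runs contribute at most $N\epsilon+\mathrm{var}(W_i)$. At most one run in the cycle is unfinished, and it has $Y_t\le\omega$ by (4). Therefore
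$$L\sum_tY_t\le1+3L\,\mathrm{var}(W_i).$$

**Summation.** Since $N\le1+L\,\mathrm{var}(W_i)$, terms (a)–(e) total at most
$$\tfrac12Q_{i-1}+14.5+14L\,\mathrm{var}(W_i).$$
By Lemmas 3 and 4, $Q_0\le540\lambda$, and $Q_i\le7+5L\,\mathrm{var}(W_i)$ for each complete cycle $i\ge1$. If $I$ cycles begin, the total over the epoch is at most
$$270\lambda+18I+16.5\,L\sum_{i=1}^I\mathrm{var}(W_i).$$
Here $\lambda\le B_e$ and $I\le T/(3L)+1\le2B_e$. The last sum is at most twice the variation in the epoch. Taking expectations proves the lemma. ∎

### EC.3.5. Proof of Theorem 3

Epochs are disjoint, so $\sum_ev_e\le\nu$. This is the only use of the budget, and it needs only a bound on expected variation. Since $R_T\le T$, we may assume $\nu\le T$.

**Regret of an epoch.** Suppose $L_e>2$. An alarm period has no shortfall, so it adds exactly $L_e$ to the meter. Any other period adds at most 2. Hence $Z_e\le2500B_e+L_e$. Use this bound when $v_e>1$ and Lemma 6 otherwise to get
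$$\mathbb EZ_e\le2500P_eB_e+33L_e\min\{1,v_e\}.$$
An epoch with $L_e=2$ has regret at most $T=B_e$. Since $\sum_eL_e\le2L(B)\le4T/B$, Lemma 5 gives
$$\mathbb ER_T=O\Big(\sum_eP_eB_e+\min\{1,\nu\}\frac TB+\nu\Big). \tag{5}$$

**Summing the budgets.** Epoch $e+1$ begins only if $Z_e>2500B_e$. By Markov's inequality and Lemma 6,
$$P_{e+1}\le\frac{P_e}{8}+\frac{33L_ev_e}{2500B_e}.$$
Multiply by $B_{e+1}^2=4B_e^2$ and use $L_eB_e=2T$ to obtain
$$P_{e+1}B_{e+1}^2\le\tfrac12P_eB_e^2+\tfrac12Tv_e .$$
There are finitely many epochs and $B_0\le2B$. Summing gives $\sum_eP_eB_e^2\le8B^2+\nu T$.

Let $\bar e$ be the last epoch that begins. The budgets double, so
$$\sum_eP_eB_e\le2\,\mathbb EB_{\bar e}\le2\sqrt{\mathbb EB_{\bar e}^2}\le2\sqrt{8B^2+\nu T}.$$
Substituting into (5) and using $\nu\le\sqrt{\nu T}$ proves (i). Part (ii) is the case $B=\sqrt T$. ∎

### EC.3.6. Proof of Theorem 4

For $\theta\in(0,1]$, consider the belief with mass $(c+(s-c)\theta)/s$ at $\bar\xi$ and the remaining mass at 0. The retailer orders $\bar\xi$ if $x<\theta$ and nothing otherwise. Thus $f(x)=x\mathbf 1\{x<\theta\}$, also for negative $x$, and $f^*=\theta$. For a sequence of such beliefs, $d(t,u)=|\theta_t-\theta_u|$.

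Call a price *high* if $x\ge1/2$. When $\theta=1/2$, a high price has regret $1/2$.

(i) Take a block of $H$ periods in which $\theta$ is constant and equals $1/2$ or $1/2+1/(2H)$, according to a fresh fair coin. Condition on the past and on the supplier's random seed, and consider her prices when $\theta=1/2$. If one of them is high, she loses at least $1/2$ in that case. If none is, she posts the same prices in the other case and loses at least $H\cdot1/(2H)=1/2$ there. So the block has expected regret at least $1/4$.

One block with $H=T$ shows that $\mathrm{Reg}_0(\pi,0,T)\ge U/4$.

For $1/T\le\nu\le T$, take $H=\lceil\sqrt{T/\nu}\rceil\le T$ and use $\lfloor T/H\rfloor$ independent blocks. Keep $\theta$ fixed in any leftover periods. The variation is at most $T/(2H^2)\le\nu$. The expected regret is at least $T/(8H)\ge\sqrt{\nu T}/16$. For $\nu>T$, use the construction for $\nu=T$. For $\nu<1/T$, we have $\sqrt{\nu T}<\lambda$, so it suffices to obtain the term $\lambda$.

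For that term we use the lower bound of Kleinberg and Leighton (2003). It states that against a fixed value drawn uniformly from $[0,1]$, every randomized posted-price strategy with accept/reject feedback has expected regret $\Omega(\log\log T)$. This is our instance with a constant uniform $\theta$: ties have probability zero, and negative prices are dominated by the price zero. Together with the bound $U/4$ for small $T$, this gives $\Omega(U\lambda)$.

(ii) When $\theta\equiv1/2$, the expected number of high prices is at most $2B$. Let $H=\lfloor T/(8B)\rfloor$. If $H=0$, the claim follows from the bound $U/4$.

Otherwise $H\ge T/(16B)$, and the horizon contains at least $4B$ disjoint blocks of length $H$. In one of them, the probability of any high price is at most $1/2$. Raise $\theta$ by $\eta=\min\{1,\nu\}/2$ in that block only. This uses variation at most $\nu$.

The observations are unchanged until a high price is posted in the block. So with probability at least $1/2$ none is posted, and the regret is at least $\eta H$. Finally, $\eta H/2\ge\min\{1,\nu\}T/(64B)$.

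(iii) Let $\theta_t=1$ if $x_t$ is not high and at most $4B$ high prices have been posted so far. Let $\theta_t=1/2$ otherwise. The value changes only on entering or leaving one of the first $\lfloor4B\rfloor+1$ high-price periods. So the variation is at most $4B+1$ under every price sequence.

The orders are exactly those under $\theta\equiv1/2$. By Markov's inequality, with probability at least $1/2$ there are at most $4B$ high prices in total. On that event every period has regret at least $1/2$. ∎

## EC.4. Additional material for Section 5

We may extend the demand sequence to complete the last block, since regret is nonnegative in every period. A bound of $O(H^\alpha)$ on each block, with $\alpha>0$, sums to $O(T^\alpha)$.

Consider $\pi_{\rm SWEEP}(L)$ on a block of $H$ periods, numbered from 1. The search takes fewer than $L$ periods. So for $i\ge1$, $W_i$ lies in the deterministic interval $(3L(i-2),3L(i+1)]\cap[H]$, and $W_0$ lies in the first of these intervals. There are at most $\lceil H/(3L)\rceil$ cycles.

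Suppose $\mathbb E\,\omega(W)\le\bar\omega$ for every deterministic interval $W$ of at most $9L$ periods in the block. Then Theorem 2(i) bounds the expected regret in the block by
$$O\big(\log_2\log_2(H+3)+H/L+H\bar\omega\big). \tag{6}$$
If $\omega(W)\le\bar\omega$ holds on every sample path, so does (6).

### EC.4.1. Proof of Theorem 5

(i) Consecutive empirical distributions satisfy $d_K(\hat F_t,\hat F_{t+1})\le1/t$. The variation in $[H,2H)$ is thus at most one, and Assumption 1 holds. Theorem 3(ii) gives $O(\sqrt H)$ on each block.

(ii) Let $F$ be the demand distribution and $E_m$ the empirical distribution of the first $m$ demands. Put $D_m=m(E_m-F)$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that $\mathbb P(\|D_m\|_\infty>z)\le2\exp(-2z^2/m)$. Integrating gives $\mathbb E\|D_m\|_\infty^2\le m$.

Fix $H\ge2$ and an interval of at most $9L$ periods in the block. Its sample sizes are $m\in[m_0,m_0+\ell]$, where $m_0\ge H/2$ and $\ell\le\min\{9L,H\}$. We have
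$$E_m-E_{m_0}=\frac{D_m-D_{m_0}}{m}-\frac{m-m_0}{m\,m_0}D_{m_0}.$$
The process $\|D_m-D_{m_0}\|_\infty$ is a nonnegative submartingale, and its final value has second moment at most $\ell$. By Doob's $L^2$ inequality,
$$\mathbb E\max_m\|E_m-E_{m_0}\|_\infty\le\frac{2\sqrt\ell}{m_0}+\frac{\ell}{m_0^{3/2}}=O\Big(\frac{\sqrt L}{H}\Big).$$
So (6) applies with $\bar\omega=O(\sqrt L/H)$. Since $L=\Theta(H^{2/3})$, the block has expected regret $O(H^{1/3})$. ∎

### EC.4.2. Proof of Theorem 6

For each of the three divergences $d_\phi$, the Kolmogorov and total variation distances satisfy $d_K\le d_{TV}\le\sqrt{d_\phi}$ (Gibbs and Su 2002). Hence $\hat F_t$ is within $O(t^{-1/2})$ of the empirical distribution in Kolmogorov distance, whatever price is posted.

By the triangle inequality, every interval $W$ of at most $9L$ periods in $[H,2H)$ has $\omega(W)=O(L/H+H^{-1/2})$ on every sample path. Since $L=\Theta(\sqrt H)$, the bound (6) is $O(\sqrt H)$. ∎
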